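\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\def\A{\mathcal{A}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title[$S$-goodness via Householder reflections]{$S$-goodness for Low-rank Matrix Recovery,\\ via Householder Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Low-rank matrix recovery asks for a matrix of least rank with prescribed linear measurements, and its standard convex relaxation minimizes the nuclear norm. A linear transformation is called $s$-good if this relaxation recovers every matrix of rank at most $s$. A theorem of Kong, Tun\c{c}el and Xiu characterizes $s$-goodness by either of the conditions $\gamma_s<1$ and $\hat\gamma_s<1/2$, where $\gamma_s$ and $\hat\gamma_s$ measure the quality of dual certificates. In this paper, we give a short, self-contained proof of this theorem. It rests on one observation: $s$ reflections turn the polar factor of any matrix into a subgradient of the nuclear norm at any given matrix of rank $s$. The only outside tools are the singular value decomposition and one separating hyperplane. In particular, we use neither Mirsky's singular value inequality nor subdifferential calculus. The same argument gives the null space characterization, the exact relation between the two constants, and the stable recovery bounds of Kong, Tun\c{c}el and Xiu without their Block Assumption.
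\end{abstract}

\maketitle

\section{Introduction}

Given a linear transformation $\A:\R^{m\times n}\to\R^p$ and a vector $b\in\R^p$, the \emph{low-rank matrix recovery (LMR)} problem is
\begin{equation}\label{lmr}
\min~\rank(X)\quad {\rm s.t.}~~\A X=b.
\end{equation}
Since this is hard in general, one usually follows Fazel, Hindi and Boyd \cite{FHB01} and solves the \emph{nuclear norm minimization (NNM)} problem
\begin{equation}\label{nnm}
\min~\|X\|_\ast\quad {\rm s.t.}~~\A X=b,
\end{equation}
whose objective is the sum of the singular values $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$. On diagonal matrices, the two problems become \emph{sparse signal recovery (SSR)} and its $\ell_1$ relaxation.

Several conditions ensure that NNM recovers all matrices of rank at most $s$, in which case $\A$ is called \emph{$s$-good}. Recht, Fazel and Parrilo \cite{RFP10} gave a restricted isometry condition, and Recht, Xu and Hassibi \cite{RXH08} gave a condition on the null space. In SSR, Juditsky and Nemirovski \cite{JN11} described $s$-goodness by two constants defined through dual certificates. Kong, Tun\c{c}el and Xiu \cite{KTX11,KTX13} introduced the matrix versions $\gamma_s(\A)$ and $\hat\gamma_s(\A)$, which they named \emph{$G$-numbers}. Their main result \cite[Theorems 3.1 and 3.2]{KTX11} is
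\begin{equation}\label{main}
\A \mbox{ is $s$-good}\iff\gamma_s(\A)<1\iff\hat\gamma_s(\A)<1/2.
\end{equation}
The argument in \cite{KTX11} uses the subdifferentials of the nuclear and spectral norms, a nonsmooth multiplier rule and simultaneous singular value decompositions. One of its steps is also incomplete; see Remark \ref{gap}.

The shortest route to (\ref{main}) that we know in the literature combines three results. First, Oymak and Hassibi \cite[Lemma 6]{OH10} showed that $s$-goodness is equivalent to the \emph{null space property (NSP)}: $\sum_{i\leq s}\sigma_i(H)<\sum_{i>s}\sigma_i(H)$ whenever $\A H=0$ and $H\neq0$. The difficulty there is carried by Mirsky's inequality \cite{M60},
\begin{equation}\label{mirsky}
\sum_i|\sigma_i(X)-\sigma_i(Y)|\leq\|X-Y\|_\ast ,
\end{equation}
whose usual proof passes to symmetric dilations and applies eigenvalue perturbation inequalities based on the min-max principle. Later treatments rely on (\ref{mirsky}) as well, see, e.g., \cite{OMFH11}, \cite[Theorem 4.40]{FR13} and \cite[Lemma 19]{Z26}. Second, again by (\ref{mirsky}), NSP makes each matrix of rank at most $s$ a sharp minimizer of NNM; see He, Kan and Song \cite[Corollary 4.6]{HKS23}. Third, a sharp minimizer has a strict dual certificate, by duality for directional derivatives and Watson's formula \cite{W92} for the subdifferential; see Fadili, Nghia and Tran \cite{FNT23}.

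Here we replace Mirsky's inequality and the subdifferential calculus by one explicit construction. In SSR, the subgradient needed to test an error vector $h$ is obtained by flipping at most $s$ entries of the sign vector of $h$. For a matrix $H$, we apply at most $s$ reflections to its polar factor. The resulting matrix proves that NSP implies $s$-goodness, and it also excludes any hyperplane that could obstruct a strict certificate. Matching orthonormal vectors by successive reflections is the classical device behind the Cartan--Dieudonn\'e theorem and Householder triangularization \cite{H58}. We have not seen it used for this problem, and we claim novelty only for the proof.

In Section 2, we recall the definitions and carry out the construction. We prove (\ref{main}) in Section 3. In Section 4, we apply the same construction to stable recovery.

All notions below are unaffected by transposing the matrix variable, so we assume $m\geq n$, and we fix $s\in\{0,1,\ldots,n\}$. An \emph{$s$-rank matrix} is a matrix of rank at most $s$. Let $\E_s$ be the set of matrices $\sum_{i=1}^s u_iv_i^T$ with orthonormal $u_1,\ldots,u_s\in\R^m$ and orthonormal $v_1,\ldots,v_s\in\R^n$. For each $H\in\R^{m\times n}$, we fix a singular value decomposition (SVD) $H=\sum_{i=1}^n\sigma_i(H)a_ib_i^T$ and put
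$$H^s:=\sum_{i=1}^s\sigma_i(H)a_ib_i^T,\qquad X_H:=\sum_{i=1}^s a_ib_i^T,\qquad \|H\|_{s,\ast}:=\sum_{i=1}^s\sigma_i(H).$$
Note that $X_H\in\E_s$ even if $\rank(H)<s$. We write $\|Z\|:=\sigma_1(Z)$ and $\langle Z,H\rangle:={\rm Tr}(Z^TH)$. From $\langle Z,H\rangle=\sum_i\sigma_i(H)a_i^TZb_i$, we get $\langle X_H,H\rangle=\|H\|_{s,\ast}$ and
\begin{equation}\label{dual}
|\langle Z,H\rangle|\leq\|Z\|\,\|H\|_\ast .
\end{equation}
On $\R^p$, $\|\cdot\|$ is an arbitrary norm and $\|\cdot\|_d$ is its dual. The adjoint of $\A$ is $\A^\ast$.

\section{Preliminaries}

\subsection{Definitions}
The two definitions below are those of \cite{KTX11}.

\begin{Definition}
The transformation $\A$ is \emph{$s$-good} if each $s$-rank matrix $W$ is the only minimizer of (\ref{nnm}) with $b=\A W$.
\end{Definition}

For $X=\sum_{i=1}^su_iv_i^T\in\E_s$ and $\gamma\geq0$, consider the compact convex set
$$\F_\gamma(X):=\{X+M:\ MX^T=0,\ M^TX=0,\ \|M\|\leq\gamma\}.$$
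The two equations say that $Mv_i=0$ and $M^Tu_i=0$ for $i\leq s$. By taking an SVD of $M$, we see that $\F_\gamma(X)$ consists of the matrices having an SVD with the pairs $(u_i,v_i)$ at singular value $1$ and all other singular values in $[0,\gamma]$. This is the form used in \cite{KTX11}.

\begin{Definition}
Let $\beta\in[0,+\infty]$. With $\inf\emptyset=+\infty$, the \emph{$G$-numbers} of $\A$ are
\begin{align*}
\gamma_s(\A,\beta)&:=\inf\{\gamma\geq0:\ \forall X\in\E_s\ \exists y\in\R^p,\ \|y\|_d\leq\beta,\ \A^\ast y\in\F_\gamma(X)\},\\
\hat\gamma_s(\A,\beta)&:=\inf\{\gamma\geq0:\ \forall X\in\E_s\ \exists y\in\R^p,\ \|y\|_d\leq\beta,\ \|\A^\ast y-X\|\leq\gamma\}.
\end{align*}
The argument $\beta$ is omitted when it equals $+\infty$.
\end{Definition}

We also use the null space constant
\begin{equation}\label{theta}
\theta_s(\A):=\max\{\|H\|_{s,\ast}:\ \A H=0,\ \|H\|_\ast\leq1\}.
\end{equation}
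The maximum is attained by compactness, so NSP is the statement $\theta_s(\A)<1/2$.

\subsection{Reflections and the nuclear norm}
We first record a standard inequality, which goes back to von Neumann and Fan \cite{F51}.

\begin{Lemma}\label{fan}
If $\rank(Z)\leq s$, then $|\langle Z,H\rangle|\leq\|Z\|\,\|H\|_{s,\ast}$ for every $H\in\R^{m\times n}$.
\end{Lemma}
\noindent\textbf{Proof.} Let $\tau:=\sigma_{s+1}(H)$, with $\tau:=0$ if $s=n$, and let $K:=H^s-\tau X_H$. Then $\|K\|_\ast=\|H\|_{s,\ast}-s\tau$ and $\|H-K\|\leq\tau$. Since $\|Z\|_\ast\leq s\|Z\|$, (\ref{dual}) gives $|\langle Z,H\rangle|\leq\|Z\|\,\|K\|_\ast+\tau\|Z\|_\ast\leq\|Z\|\,\|H\|_{s,\ast}$. \qed

\medskip
The next lemma is the key step.

\begin{Lemma}\label{refl}
For every $X\in\E_s$ and $H\in\R^{m\times n}$, there exists $G\in\F_1(X)$ with $\|G\|=1$ and
$$\langle G,H\rangle\geq\|H\|_\ast-2\|H\|_{s,\ast}.$$
\end{Lemma}
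\noindent\textbf{Proof.} Write $X=\sum_{i=1}^su_iv_i^T$. We start from the polar factor $G_0:=\sum_{i=1}^na_ib_i^T$ of $H$. It is an isometry, i.e., $G_0^TG_0=I$, and $\langle G_0,H\rangle=\|H\|_\ast$.

Let $1\leq k\leq s$, and suppose $G_{k-1}$ is an isometry with $G_{k-1}v_i=u_i$ for $i<k$. Put
$$d:=G_{k-1}v_k-u_k,\qquad G_k:=\Bigl(I-2\,\frac{dd^T}{d^Td}\Bigr)G_{k-1},$$
with $G_k:=G_{k-1}$ if $d=0$. The reflection exchanges the unit vectors $G_{k-1}v_k$ and $u_k$. For $i<k$, it fixes $u_i=G_{k-1}v_i$, which is orthogonal to both of them. Hence $G_k$ is an isometry with $G_kv_i=u_i$ for $i\leq k$, and $\rank(G_k-G_{k-1})\leq1$.

Let $G:=G_s$. For $i\leq s$ we have $Gv_i=u_i$, and so $G^Tu_i=G^TGv_i=v_i$. Also, $G-X=G(I-\sum_{i=1}^sv_iv_i^T)$ has norm at most $1$. Thus $G\in\F_1(X)$. Finally, $G-G_0$ has rank at most $s$ and norm at most $2$, so Lemma \ref{fan} gives $\langle G,H\rangle\geq\langle G_0,H\rangle-2\|H\|_{s,\ast}$. \qed

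\medskip
The inequality in Lemma \ref{refl} is a dual form of the estimate that Oymak and Hassibi \cite{OH10} deduce from (\ref{mirsky}). The reflections produce the matrix $G$ directly.

\section{$S$-goodness and $G$-numbers}

We now prove (\ref{main}), along with the null space characterization and the relation between the $G$-numbers.

\begin{Theorem}\label{thm}
For a linear transformation $\A:\R^{m\times n}\to\R^p$ and $s\in\{0,1,\ldots,n\}$, the following are equivalent:
$${\rm(a)}~\A\mbox{ is $s$-good};\qquad{\rm(b)}~\gamma_s(\A)<1;\qquad{\rm(c)}~\hat\gamma_s(\A)<\tfrac12;\qquad{\rm(d)}~\theta_s(\A)<\tfrac12 .$$
When they hold, $\hat\gamma_s(\A)=\theta_s(\A)=\gamma_s(\A)/(1+\gamma_s(\A))$.
\end{Theorem}
\noindent\textbf{Proof.} Write $\theta:=\theta_s(\A)$, so that $\|H\|_{s,\ast}\leq\theta\|H\|_\ast$ for all $H\in\Null(\A)$.

\smallskip
(a)$\Rightarrow$(d). Let $0\neq H\in\Null(\A)$. The $s$-rank matrix $H^s$ and the matrix $H^s-H$ are distinct and have the same image under $\A$. Therefore
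$$\|H\|_{s,\ast}=\|H^s\|_\ast<\|H^s-H\|_\ast=\|H\|_\ast-\|H\|_{s,\ast}.$$
Since the maximum in (\ref{theta}) is attained, $\theta<1/2$.

\smallskip
(d)$\Rightarrow$(a). Let $W$ be an $s$-rank matrix and let $0\neq H\in\Null(\A)$. Apply Lemma \ref{refl} to $X_W$ and $H$. Since $G\in\F_1(X_W)$, we have $\langle G,W\rangle=\|W\|_\ast$. By (\ref{dual}),
$$\|W+H\|_\ast\geq\langle G,W+H\rangle\geq\|W\|_\ast+(1-2\theta)\|H\|_\ast>\|W\|_\ast .$$

\smallskip
(d)$\Rightarrow$(b). Put $\gamma:=\theta/(1-\theta)\in[0,1)$. Suppose that, for some $X\in\E_s$, the compact convex set $\F_\gamma(X)$ misses the subspace $\Range(\A^\ast)$. Strict separation gives a matrix $H\in\Range(\A^\ast)^\perp=\Null(\A)$ with $\langle Y,H\rangle<0$ for all $Y\in\F_\gamma(X)$. Apply Lemma \ref{refl} to $X$ and $H$, and take $Y:=X+\gamma(G-X)\in\F_\gamma(X)$. By Lemmas \ref{fan} and \ref{refl},
\begin{align*}
\langle Y,H\rangle&\geq-(1-\gamma)\|H\|_{s,\ast}+\gamma\bigl(\|H\|_\ast-2\|H\|_{s,\ast}\bigr)\\
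&=(1+\gamma)\bigl(\theta\|H\|_\ast-\|H\|_{s,\ast}\bigr)\geq0,
\end{align*}
a contradiction. Hence $\gamma_s(\A)\leq\theta/(1-\theta)<1$.

\smallskip
(b)$\Rightarrow$(c). Let $\gamma_s(\A)<\gamma<1$ and $X\in\E_s$, and choose $y$ with $\A^\ast y=X+M\in\F_\gamma(X)$. As $M$ and $X$ have orthogonal row spaces and orthogonal column spaces,
$$\Bigl\|\A^\ast\frac{y}{1+\gamma}-X\Bigr\|=\frac{\|M-\gamma X\|}{1+\gamma}\leq\frac{\gamma}{1+\gamma}.$$
Letting $\gamma\downarrow\gamma_s(\A)$, we obtain $\hat\gamma_s(\A)\leq\gamma_s(\A)/(1+\gamma_s(\A))<1/2$.

\smallskip
(c)$\Rightarrow$(d). For all $H\in\R^{m\times n}$ and $y\in\R^p$, (\ref{dual}) gives
\begin{equation}\label{weak}
\|H\|_{s,\ast}=\langle X_H,H\rangle\leq\langle y,\A H\rangle+\|X_H-\A^\ast y\|\,\|H\|_\ast .
\end{equation}
Taking $H\in\Null(\A)$ and the infimum over $y$, we obtain $\theta\leq\hat\gamma_s(\A)$.

\smallskip
The last three steps give $\theta\leq\hat\gamma_s(\A)\leq\gamma_s(\A)/(1+\gamma_s(\A))\leq\theta$, so equality holds throughout. \qed

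\medskip
The three steps that do not use Lemma \ref{refl} are the standard easy ones: (a)$\Rightarrow$(d) is argued as in \cite{OH10}, while the rescaling in (b)$\Rightarrow$(c) and the estimate (\ref{weak}) come from \cite{JN11,KTX11}.

\begin{Remark}\label{gap}
The implication (a)$\Rightarrow$(b) cannot be proved one matrix at a time, which is why we pass through (d). Up to a sign change, the following example is due to Yi and Xu \cite{YX18}. Let
$$W=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad D=\begin{pmatrix}-1&1\\-1&1\end{pmatrix},\qquad\Null(\A)=\{tD:t\in\R\}.$$
For $2\times2$ matrices, $\|Y\|_\ast^2=\langle Y,Y\rangle+2|\det Y|$. Thus $\|W+tD\|_\ast^2=1+4t^2+2(|t|-t)$, and $W$ is the only minimizer of (\ref{nnm}) with $b=\A W$. However, $\Diag(1,\mu)$ is orthogonal to $D$ only for $\mu=1$, so $\F_\gamma(W)$ misses $\Range(\A^\ast)$ for every $\gamma<1$.

The proof of \cite[Theorem 3.1]{KTX11} works with a single $W$. It infers $\|W+tD\|_\ast=\|W\|_\ast$ for small $t>0$ from the fact that the two diagonal blocks of $D$ have traces $-1$ and $1$. The example shows that this inference is invalid. It does not contradict the theorem, since this $\A$ is not $1$-good.
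\end{Remark}

\section{Exact and stable recovery via $G$-numbers}

Suppose that the conditions of Theorem \ref{thm} hold and that $b=\A W$ for an $s$-rank matrix $W$. Any feasible $s$-rank matrix is then the unique minimizer of (\ref{nnm}), and so equals $W$. Hence $W$ is also the unique solution of (\ref{lmr}), as observed in \cite[Theorem 4.1]{KTX11}.

For noisy data, matrices of higher rank and inexact solutions, error bounds are given in \cite[Theorems 4.2 and 4.3]{KTX11} under a \emph{Block Assumption}: the computed solution must be block diagonal in singular bases of $W$. Bounds without such an assumption are known through (\ref{mirsky}), see, e.g., \cite{OMFH11}. With Lemma \ref{refl}, the vector argument of \cite[Theorem 3]{JN11} applies directly and gives the constants of \cite{KTX11}.

\begin{Theorem}\label{stable}
Let $\beta\in[0,+\infty]$ satisfy $\hat\gamma:=\hat\gamma_s(\A,\beta)<1/2$. Let $W,\hat W\in\R^{m\times n}$, $b\in\R^p$ and $\varepsilon,\eta,\upsilon\geq0$ satisfy $\|\A W-b\|\leq\varepsilon$, $\|\A\hat W-b\|\leq\eta$ and
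$$\|\hat W\|_\ast\leq\min\{\|X\|_\ast:\|\A X-b\|\leq\varepsilon\}+\upsilon .$$
Then, with the convention $(+\infty)\cdot0=0$,
$$\|\hat W-W\|_\ast\leq\frac{2\beta(\varepsilon+\eta)+2\|W-W^s\|_\ast+\upsilon}{1-2\hat\gamma}.$$
\end{Theorem}
\noindent\textbf{Proof.} Let $H:=\hat W-W$, so that $\|\A H\|\leq\varepsilon+\eta$. By (\ref{weak}) and the definition of $\hat\gamma$,
\begin{equation}\label{head}
\|H\|_{s,\ast}\leq\beta(\varepsilon+\eta)+\hat\gamma\|H\|_\ast .
\end{equation}
Apply Lemma \ref{refl} to $X_W$ and $H$. Then $\langle G,W^s\rangle=\|W^s\|_\ast=\|W\|_\ast-\|W-W^s\|_\ast$, while $\langle G,W-W^s\rangle\geq-\|W-W^s\|_\ast$ by (\ref{dual}). Since $W$ is feasible in the minimum above,
$$\|W\|_\ast+\upsilon\geq\|\hat W\|_\ast\geq\langle G,W+H\rangle\geq\|W\|_\ast-2\|W-W^s\|_\ast+\|H\|_\ast-2\|H\|_{s,\ast}.$$
Substituting (\ref{head}) and solving for $\|H\|_\ast$ completes the proof. \qed

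\section{Conclusion}

We proved the $G$-number characterization of $s$-goodness from the SVD, at most $s$ reflections and one separating hyperplane. The reflections play the role that sign changes play in SSR, and they remove the need for singular value perturbation theory and nonsmooth calculus. The same construction gave the null space characterization and stable recovery without the Block Assumption.

\end{document}
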